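\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,geometry,float,algorithmic}
\usepackage[authoryear]{natbib}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\Gt}{\widetilde{G}}
\newcommand{\LP}{\mathrm{LP}}

\begin{document}
\title{\textbf{A Polylogarithmic Approximation of Minimum Fill-In for Optimal Transport Hessians and All Graphs of Bounded Clique Number}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse Newton-type solvers for entropic-regularized optimal transport (OT) depend on symbolic analysis, which orders the unknowns so that the Cholesky factor gains few new nonzeros. Minimizing the number of these new entries is the minimum fill-in problem. To our knowledge, the best approximation ratio known for the patterns arising in OT has been the general one, eight times the optimum itself. We give a deterministic polynomial-time algorithm with ratio $O(\omega^{2}\log^{7}N)$ on every graph with $N$ vertices and clique number $\omega$, with no assumption on degrees, density or separators. Sparsified OT Hessians have bipartite patterns, so the ratio for all of them is $O(\log^{7}N)$. The guarantee counts only the new entries, which can be far fewer than the entries of the matrix. The main observation is that core numbers predict the column counts of a good factor, with a total error controlled by $\omega$ and the minimum fill. Linear programs then correct this prediction one scale at a time. The algorithm is sequential, and a polylogarithmic ratio for graphs with large cliques remains open.
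\end{abstract}

\section{Introduction}

Entropic regularization \citep{cuturi2013} turns optimal transport (OT) into a smooth problem that can be solved at scale. When the regularization is weak, Sinkhorn iterations become slow, and recent solvers replace them with Newton-type steps based on a sparsified Hessian \citep{tang2024a,tang2024b,wang2025}. Each such step solves a sparse linear system.

In developing the GPU solver cuRegOT, \citet{qiu2026} identifies symbolic analysis as the main obstacle to solving these systems quickly. This stage reorders the unknowns to limit the \emph{fill}, the set of positions that are zero in the matrix but nonzero in its Cholesky factor. cuRegOT keeps one ordering for several iterations, so the quality of that ordering affects every factorization that follows. Its convergence theory says nothing about this quality. The pattern is also hard to predict: it is selected from the largest entries of a transport plan, and it includes a dense row and column.

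This leads to the question studied here. \emph{Can one efficiently find, for every pattern that such a solver may produce, an ordering whose fill is close to the minimum?}

Let $\phi(G)$ denote the minimum fill of a pattern whose graph $G=(V,E)$ has $N$ vertices. Computing it is NP-hard \citep{yannakakis1981}. \citet{natanzon2000} find an ordering with fill at most $8\phi(G)^{2}$. We know of no later improvement of this bound for general graphs, or for bipartite graphs. Better ratios have required bounded degree or an excluded minor, and OT patterns need not have either property.

We answer the question by computing, in deterministic polynomial time, an ordering with fill
\[
O(\omega^{2}\log^{7}N)\cdot\phi(G),
\]
where $\omega$ is the size of a largest clique of $G$. OT patterns have $\omega\le2$, so the ratio for them drops from $8\phi(G)$ to $O(\log^{7}N)$. The ratio is also polylogarithmic for every class of graphs with bounded clique number, including dense classes.

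Two limitations should be stated at the outset. For large $\omega$, our bound can be weaker than $8\phi(G)^{2}$, so we do not settle minimum fill-in on all graphs. Moreover, the algorithm solves linear programs and has large constants. It shows what quality of ordering is attainable in polynomial time, and we make no claim about practical or parallel running time.

\section{Related Work}

\paragraph{Sparse Newton-type solvers}
\citet{tang2024a} and \citet{tang2024b} sparsify the dual Hessian of entropic-regularized OT, and \citet{wang2025} add a low-rank correction. \citet{qiu2026} moves the latter method to the GPU and amortizes its symbolic analysis. These works study the convergence of the outer iteration. Our result concerns the linear systems inside it, and applies to every rule for choosing the pattern.

\paragraph{Fill-reducing orderings}
Two objectives must be distinguished \citep{cao2016}. \emph{Minimum fill-in} counts the added edges, whereas \emph{chordal completion} counts original and added edges together. A ratio for the first implies the same ratio for the second, but not conversely. For chordal completion, \citet{agrawal1993} analyze nested dissection \citep{george1973} and obtain the ratios $O(|E|^{1/4}\log^{3.5}N)$ in general and $O(\sqrt{d}\log^{4}N)$ for maximum degree $d$. For minimum fill-in, \citet{natanzon2000} obtain the ratios $8\phi(G)$ and $O(d^{2.5}\log^{4}(Nd))$, and \citet{fomin2015} treat planar and minor-free graphs through kernelization. Our ratio replaces the degree by the clique number, at the price of a higher power of $\log N$.

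On the negative side, neither problem has a polynomial-time approximation scheme unless $\mathrm{P}=\mathrm{NP}$ \citep{cao2016}. Under the Small Set Expansion conjecture, approximating chordal completion within any constant is NP-hard \citep{wu2014}.

\paragraph{Tools}
Our linear constraints are spreading constraints in the sense of \citet{even2000}. We round them by region growing \citep{leighton1999,garg1996}, and charge each cut to the smaller of two regions, as in \citet{seymour1995}. The preprocessing adapts the separator saturation of \citet{berry2006} and is related to the cycle-bicolorable graphs of \citet{berry2007}. Core numbers and their computation are classical \citep{matula1983}. The new ingredients are the comparison between core numbers and column counts, and the scheme that corrects the difference scale by scale.

\section{Motivation and Preliminaries}

\subsection{Symbolic Analysis of the Sparsified Hessian}

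Consider a transport plan $T\in\mathbb{R}^{n\times m}$, a regularization parameter $\eta$, and an index set $\Omega\subseteq\{1,\ldots,n\}\times\{1,\ldots,m-1\}$. The sparse matrix factorized in \citet{wang2025} and \citet{qiu2026} has the form
\[
H_{\Omega}+\tau I,\qquad
H_{\Omega}=\eta^{-1}\begin{bmatrix}\Delta_{1} & T^{\Omega}\\ (T^{\Omega})^{T} & \Delta_{2}\end{bmatrix},
\]
where $\tau>0$, the blocks $\Delta_{1}$ and $\Delta_{2}$ are diagonal, and $T^{\Omega}$ retains the entries of $T$ indexed by $\Omega$. Its graph has $N=n+m-1$ vertices and one edge for each element of $\Omega$. This graph is bipartite.

We now pass to an arbitrary graph $G$, and ignore numerical cancellation. Write $\Gamma(v)$ for the set of neighbors of a vertex $v$, and $\Gamma(D)$ for the set of vertices outside $D$ with a neighbor in $D$. Given an ordering of $V$, let $D(v)$ be the component of $v$ in the subgraph induced by $v$ and all earlier vertices. We call
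\[
A(v)=\Gamma(D(v))
\]
the \emph{front} of $v$. It is the set of off-diagonal nonzeros in column $v$ of the Cholesky factor \citep{rose1976}. The fill of the ordering is therefore
\begin{equation}
\sum_{v\in V}|A(v)\setminus\Gamma(v)|.\label{eq:fill}
\end{equation}

A \emph{hole} is an induced cycle of length at least four, and a graph without holes is \emph{chordal}. A \emph{triangulation} of $G$ is a chordal supergraph on the same vertices. Joining each vertex to its front gives a triangulation, called the filled graph. Conversely, every chordal graph has a \emph{perfect elimination ordering}, in which the later neighbors of each vertex form a clique, and it can be found in linear time \citep{rose1976}. Hence $\phi(G)$ is also the least number of edges added by a triangulation.

\subsection{Challenges in Approximating the Fill}

A nearly optimal factor size does not imply nearly optimal fill. Take the complete bipartite graph with sides of sizes $p<q$, whose minimum fill is $\binom{p}{2}$. Eliminate the large side first and the small side next, but postpone $t=\lfloor\sqrt{pq}\rfloor$ vertices of the large side to the very end. The size of the factor is within $3/2$ of optimal, yet the fill is $\binom{p}{2}+\binom{t}{2}$. For $p\ge2$, this exceeds the optimum by a factor of order $q/p$. In general, there are three difficulties:
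\begin{enumerate}
\item \textbf{Exact columns}: $\phi(G)$ may be much smaller than $N$, so most columns must receive no fill at all.
\item \textbf{Additive precision}: a long column may consist almost entirely of original entries, so we cannot even afford to double its length.
\item \textbf{Shared decisions}: postponing one vertex may help many columns of different lengths, and the choices for these columns must be coordinated.
\end{enumerate}

\section{Method: Ordering by Corrected Core Numbers}

\subsection{Overview}

The algorithm has one component for each difficulty.
\begin{itemize}
\item It deletes edges that lie on no hole, until $O(\phi(G))$ vertices cover all remaining edges.
\item It orders vertices by an integer \emph{height}, which starts near the core number and serves as an estimate of the column count.
\item It raises some heights by solving linear programs. Each program treats all heights together, at one scale of additive error.
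\end{itemize}
Algorithm \ref{alg:main} puts these components together. It does not need to know $\omega$ or $\phi(G)$.

\subsection{Removing Edges That Lie on No Hole}

Call an edge a \emph{hole edge} if it lies on a hole. An edge $uv$ is a hole edge exactly when $u$ and $v$ remain connected after deleting $uv$ and all their common neighbors. Let $X$ be the set of endpoints of a maximal matching among the hole edges. Let $\Gt$ be obtained from $G$ by deleting every edge with both ends outside $X$. Then $\Gt$ contains all hole edges of $G$, and the following lemma restores the deleted edges at no cost.

\begin{lem}\label{lem:restore}
Let $H$ be a chordal graph on $V$ that contains every hole edge of $G$. In polynomial time one can find a triangulation of $G$ whose added edges all belong to $H$.
\end{lem}

In the next two subsections, neighbors, paths and components refer to $\Gt$.

\subsection{Heights and Levels}\label{subsec:heights}

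The \emph{core number} $c(v)$ is the largest $d$ such that $v$ belongs to a subgraph of minimum degree at least $d$. We use two standard properties. First, $v$ has at least $c(v)$ neighbors whose core number is at least $c(v)$. Second, $\sum_{v}c(v)$ is at least the number of edges. The latter holds because, when vertices of minimum degree are deleted one at a time, $v$ has degree at most $c(v)$ at its deletion.

Each vertex carries a height $g(v)$ and a \emph{level} $\lambda(v)\in\{-1,0,\ldots,J\}$, where $J=\lceil\log_{2}(6N)\rceil$. To \emph{promote} $v$ to a level $i>\lambda(v)$ means to set $\lambda(v)=i$ and $g(v)=c(v)+2^{i}$. We keep track of the budget
\[
W=\sum_{v:\lambda(v)\ge0}2^{\lambda(v)}.
\]
All vertices start with $\lambda(v)=-1$ and $g(v)=c(v)$. We then promote to level $0$ the endpoints of a maximal matching of $\Gt$, together with all vertices whose core number is smaller than their degree.

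Stage $j$ works at the scale $s=2^{j}$. It chooses an offset $\sigma\in\{0,\ldots,s-1\}$ and calls the elements of $\sigma+s\mathbb{Z}$ \emph{lines}. Every vertex of level $j$ is first raised to the lowest line that is at least its height, with no change of level. All promotions during the stage go to levels above $j$. Thus heights and levels never decrease, and at all times
\begin{equation}
c(v)\le g(v)<c(v)+2^{\lambda(v)+1}.\label{eq:invariant}
\end{equation}

\subsection{Separation by Linear Programming}

Put $K=\lceil\log_{2}^{3}N\rceil$ and $\mu=(K+7)s$. For a line $\ell$, define
\[
V_{\ell}=\{v:g(v)\le\ell\},\qquad Y_{\ell}=\{u:\lambda(u)=j,\ g(u)=\ell\}.
\]
The \emph{targets} of a vertex $u\in Y_{\ell}$ are the elements of
\[
O(u)=Y_{\ell}\cup\{q:g(q)>\ell,\ q\notin\Gamma(u)\}.
\]
For a target $q$, let $S_{q}=\{q\}$ if $q\in Y_{\ell}$, and $S_{q}=\Gamma(q)\cap V_{\ell}$ otherwise. A set $D$ \emph{reaches} $q$ if it meets $S_{q}$. Our aim is that the component of $u$ in $\Gt[V_{\ell}]$ should reach few targets.

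The program has a variable $y_{v,i}\ge0$ for each vertex $v$ and each level $j<i\le J$, representing a fractional promotion. At line $\ell$, a vertex $v\in V_{\ell}$ has the length
\[
x_{\ell}(v)=\sum_{i:\,c(v)+2^{i}>\ell}y_{v,i}.
\]
Let $d_{\ell}(u,q)$ be the least length of a path in $\Gt[V_{\ell}]$ from $u$ to $S_{q}$, counting both ends, or $\infty$ if there is no such path. With $z_{+}=\max\{z,0\}$, the program is
\begin{equation}
\min\ \sum_{v,i}2^{i}y_{v,i}\quad\text{subject to}\quad\sum_{q\in O(u)}\bigl(1-d_{\ell}(u,q)\bigr)_{+}\le\mu\quad\text{for all }\ell\text{ and }u\in Y_{\ell}.\label{eq:lp}
\end{equation}
Denote its value by $\LP$. The procedure \textsc{Separate} solves (\ref{eq:lp}) and rounds the solution as described in Appendix \ref{app:round}. The targets and the sets $S_{q}$ are fixed at the start of each call.

\begin{lem}\label{lem:round}
A call of \textsc{Separate} increases $W$ by $O(\log^{2}N)\cdot\LP$. Afterwards, for every line $\ell$ and every $u\in Y_{\ell}$ that was not promoted, the component of $u$ in the updated graph $\Gt[V_{\ell}]$ reaches at most $2\mu$ targets of $u$.
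\end{lem}

Each stage calls the procedure twice. The second call is needed because vertices promoted by the first call become new targets.

\begin{algorithm}[h]
\caption{\label{alg:main}Ordering by corrected core numbers.}
\begin{algorithmic}[1]
\REQUIRE Graph $G$ with $N\ge2$ vertices
\ENSURE Elimination ordering of $G$
\STATE Compute $X$ and $\Gt$
\STATE Compute the core numbers of $\Gt$, and initialize $(g,\lambda)$ as in Section \ref{subsec:heights}\label{step:first}
\FOR{$j=0,\ldots,J$}
\STATE For each offset $\sigma$, take a copy of $(g,\lambda)$, raise the vertices of level $j$ to their lines, and call \textsc{Separate} twice
\STATE Keep the copy with the smallest budget $W$
\ENDFOR
\STATE Sort the vertices by increasing height, breaking ties by increasing level and then arbitrarily\label{step:last}
\STATE Apply Lemma \ref{lem:restore} to the resulting filled graph of $\Gt$
\RETURN A perfect elimination ordering of the triangulation obtained
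\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

\subsection{Computational Complexity}

Problem (\ref{eq:lp}) is a linear program of polynomial size. For each $u\in Y_{\ell}$, introduce variables $\rho_{u,v}$ for $v\in V_{\ell}$, with $\rho_{u,u}\le x_{\ell}(u)$ and $\rho_{u,v'}\le\rho_{u,v}+x_{\ell}(v')$ for adjacent $v,v'\in V_{\ell}$. Add variables $z_{u,q}\ge0$ with $z_{u,q}\ge1-\rho_{u,v}$ for all $v\in S_{q}$, and require $\sum_{q}z_{u,q}\le\mu$. This uses $O(N^{2})$ variables and $O(N^{3})$ constraints. There are $O(N)$ offsets over all stages, and the rounding needs only shortest-path computations. Algorithm \ref{alg:main} therefore runs in deterministic polynomial time.

\subsection{Approximation Guarantee}

Our main result is the following.

\begin{thm}\label{thm:main}
For every graph $G$ with $N\ge2$ vertices and clique number $\omega$, Algorithm \ref{alg:main} returns an ordering with fill $O(\omega^{2}\log^{7}N)\cdot\phi(G)$. The implied constant is absolute.
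\end{thm}

Since a bipartite graph has $\omega\le2$, we obtain a guarantee for OT that does not depend on the costs, the regularization, or the sparsification rule.

\begin{cor}
For every index set $\Omega$, an ordering of $H_{\Omega}+\tau I$ whose fill is within a factor $O(\log^{7}(n+m))$ of the minimum can be computed in deterministic polynomial time.
\end{cor}

The clique number enters the proof through one construction. A \emph{certificate} for a graph consists of an ordering and a function $a:V\to\{0,1,2,\ldots\}$ such that
\begin{equation}
|\{q\in A(v):a(q)\le t\}|\le t\qquad\text{for all }v\in V\text{ and all real }t\ge0.\label{eq:certificate}
\end{equation}
Its \emph{weight} is the fill of the ordering plus $\sum_{v}a(v)$. We show in Appendix \ref{app:certificate} that $\Gt$ has a certificate of weight $O(\omega^{2}\phi(G))$. The reason is that, without large cliques, a front cannot hold many vertices that have few fill edges. The algorithm then competes with every certificate.

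\begin{thm}\label{thm:core}
If $\Gt$ has a certificate of weight $Q$, then steps \ref{step:first}--\ref{step:last} of Algorithm \ref{alg:main} produce an ordering of $\Gt$ with fill $O(Q\log^{7}N)$.
\end{thm}

Subdividing edges gives two further consequences. The first allows large cliques at an additive cost. The second, combined with \citet{wu2014}, shows that under the Small Set Expansion conjecture a constant ratio is NP-hard even for bipartite graphs.

\begin{cor}\label{cor:subdivide}
(a) For every graph $G$, an ordering with fill $O(\log^{7}N)\cdot(\phi(G)+\nu(G))$ can be computed in polynomial time, where $\nu(G)$ is the maximum number of edge-disjoint triangles.

(b) If minimum fill-in on bipartite graphs has a polynomial-time approximation with constant ratio $\kappa$, then chordal completion on all graphs has one with ratio $\kappa+1$.
\end{cor}

All proofs are given in Appendix \ref{app:proofs}.

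\section{Conclusion}

We have shown that minimum fill-in can be approximated within $O(\omega^{2}\log^{7}N)$ in polynomial time. This gives a polylogarithmic ratio for every sparsified OT Hessian, and for all graphs of bounded clique number. The method starts from core numbers and corrects them with a budget controlled by the minimum fill and the clique number, however many entries the matrix has.

Two questions remain. The first is whether the dependence on $\omega$ can be removed. Our proof separates the graph at fronts in which few vertices are cheap to leave in place, and a long chain of overlapping large cliques need not have such fronts. The second is whether the linear programs can be replaced by a procedure fast and parallel enough for use in a GPU solver.

\appendix

\section{Theoretical Analysis Details}\label{app:proofs}

Appendices \ref{app:restore} and \ref{app:certificate} reduce Theorem \ref{thm:main} to Theorem \ref{thm:core}. Appendices \ref{app:core}--\ref{app:final} prove the latter and work entirely in $\Gt$.

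\subsection{Proof of Lemma \ref{lem:restore}}\label{app:restore}

Fix a perfect elimination ordering of $H$. If $G$ is not chordal, let $u$ be the first vertex that lies on a hole of $G$, and take a hole through $u$. Its vertices outside $\{u\}\cup\Gamma(u)$ lie in a single component $C$ of $G-u-\Gamma(u)$. The set $S=\Gamma(C)$ is contained in $\Gamma(u)$. It is not a clique, since it contains the two neighbors of $u$ on the hole.

Let $v,w\in S$ be nonadjacent. A shortest path from $v$ to $w$ with interior in $C$, together with $u$, forms a hole. Hence $uv$ and $uw$ belong to $H$, and both $v$ and $w$ come after $u$. It follows that $vw$ belongs to $H$. So the graph $G'$ obtained by making $S$ a clique has all its new edges in $H$.

We claim that every hole edge of $G'$ is new or is a hole edge of $G$. A hole of $G'$ with no new edge is a hole of $G$. Suppose that a hole $Z$ of $G'$ contains a new edge $vw$. Since $S$ is a clique, $Z$ meets $S$ only in $v$ and $w$, and the rest of $Z$ lies in one component of $G-S$. If that component is $C$, replace $vw$ by the path $v,u,w$. Otherwise, replace it by a shortest path with interior in $C$. In both cases we obtain a hole of $G$ containing all other edges of $Z$, which proves the claim.

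Thus $H$ contains every hole edge of $G'$, and we can repeat the step with $G'$. Each step adds an edge, so a chordal graph is reached after at most $\binom{N}{2}$ steps. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:certificate}

Let $H^{*}$ be a triangulation of $G$ with $k=\phi(G)$ added edges. Let $f(v)$ be the number of added edges at $v$, so that $\sum_{v}f(v)=2k$.

We first bound $|X|$. Let $uv$ be an edge of a hole $Z$. A shortest cycle through $uv$ in the chordal graph $H^{*}[Z]$ is a triangle $uvw$. At least one of $uw$ and $vw$ is an added edge, because $Z$ is a hole of $G$. So the at most $2k$ vertices with $f>0$ cover all hole edges, and $|X|\le4k$.

Let $R_{0}$ be the set of vertices outside $X$ whose $G$-neighbors in $X$ form a clique of $H^{*}$. Let $R_{1}=V\setminus(X\cup R_{0})$, and fix a perfect elimination ordering of $H^{*}$. A vertex $r\in R_{1}$ has two neighbors in $X$ that are nonadjacent in $H^{*}$, so at least one of them precedes $r$. For each $v\in X$, the later $H^{*}$-neighbors of $v$ that have $f=0$ form a clique of $G$, so there are at most $\omega$ of them. Therefore,
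\[
|R_{1}|\le2k+\omega|X|\le2k+4\omega k.
\]

Order $\Gt$ by placing $R_{0}$ first, followed by $X\cup R_{1}$ in the perfect elimination ordering of $H^{*}$. All $\Gt$-neighbors of a vertex of $R_{0}$ lie in $X$ and form a clique of $H^{*}$. Consequently, every front is a clique of $H^{*}$ contained in $X\cup R_{1}$, and every fill edge belongs to $H^{*}[X\cup R_{1}]$. Such a fill edge is either one of the $k$ added edges, or an edge of $G[R_{1}]$. The graph $G[R_{1}]$ is chordal, since $X$ covers all hole edges, and so it has at most $\omega|R_{1}|$ edges. The fill of this ordering is thus $O(\omega^{2}k)$.

Set $a(v)=\omega(f(v)+1)$ on $X\cup R_{1}$ and $a(v)=0$ on $R_{0}$. Then $\sum_{v}a(v)=O(\omega^{2}k)$. To verify (\ref{eq:certificate}), consider the vertices of a front that have $a\le t$. Repeatedly select one of them, and discard it together with those of the others that are not adjacent to it in $G$. Since the front is a clique of $H^{*}$, selecting $v$ discards at most $f(v)+1\le t/\omega$ vertices. The selected vertices form a clique of $G$, so there are at most $\omega$ selections and at most $t$ vertices in total.

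We have found a certificate of weight $O(\omega^{2}k)$. By Theorem \ref{thm:core}, the algorithm computes a filled graph $H$ of $\Gt$ with $O(\omega^{2}k\log^{7}N)$ added edges. This graph is chordal and contains all hole edges of $G$. Each edge added to $G$ by Lemma \ref{lem:restore} lies in $H$ and not in $\Gt$, so the same bound holds for the final triangulation. A perfect elimination ordering of that triangulation creates no fill outside it. \qed

\subsection{Core Numbers and Column Counts}\label{app:core}

Fix a certificate of weight $Q$ for $\Gt$. In this subsection and in Appendix \ref{app:value}, the fronts and the words ``earlier'' and ``later'' refer to its ordering.

We recall the elimination forest \citep{liu1990}. The parent of $v$ is the first vertex of $A(v)$, and all other vertices of $A(v)$ belong to the front of the parent. Thus $A(v)$ consists of ancestors of $v$, and the following holds.
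\begin{itemize}
\item[(F1)] If $x$ is an ancestor of $v$, then every vertex of $A(v)$ lies on the forest path from $v$ to $x$ or belongs to $A(x)$.
\end{itemize}
Write $\bar{A}(x)=A(x)\cup\{x\}$. By (F1), the nodes $x$ with $z\in\bar{A}(x)$ form a subtree with top $z$. The subtrees of two adjacent vertices intersect. This gives a second fact.
\begin{itemize}
\item[(F2)] If $D$ is connected, then $R(D)=\{x:\bar{A}(x)\cap D\ne\emptyset\}$ is a subtree containing $D$. Its top $r$ lies in $D$, and $\Gamma(D)\subseteq R(D)\cup A(r)$.
\end{itemize}
For the last inclusion, let $q$ be adjacent to $z\in D$. If $q$ is earlier than $z$, then $z\in A(q)$. Otherwise $q\in A(z)$, and (F1) applies.

Let $b(v)=|A(v)|$, let $o(v)$ be the number of later neighbors of $v$, and let $\delta(v)=b(v)-o(v)$. Then $\sum_{v}\delta(v)$ is the fill of the certificate. Define
\begin{gather*}
B(v)=\max\{b(x):v\in\bar{A}(x)\},\qquad\psi(v)=B(v)+a(v),\\
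e(v)=\psi(v)-b(v)+|c(v)-b(v)|+\delta(v).
\end{gather*}

\begin{lem}\label{lem:error}
We have $\sum_{v}e(v)=O(Q)$, and the initial budget is $O(Q)$.
\end{lem}

\begin{proof}
We first bound $\sum_{q}(B(q)-b(q))$. If $B(q)>b(q)$, choose $x$ with $q\in A(x)$ and $b(x)=B(q)$. By (F1), the vertices of $A(x)$ after $q$ lie in $A(q)$. So $B(q)-b(q)$ is at most the number of $r\in A(x)$ that precede or equal $q$. By (\ref{eq:certificate}), at most $a(q)$ of these have $a(r)\le a(q)$. Each of the others satisfies $q\in A(r)$ and $a(q)<a(r)$. By (\ref{eq:certificate}) again, a fixed $r$ occurs in this way for at most $a(r)$ vertices $q$. Hence $\sum_{q}(B(q)-b(q))\le2\sum_{v}a(v)$, and
\begin{equation}
\sum_{v}(\psi(v)-b(v))\le3Q.\label{eq:psi}
\end{equation}

Next, for real $\gamma>0$, let $h(\gamma)$ count the vertices with $c(v)-b(v)\ge\gamma$. Let $U$ be the set of vertices with
\[
c(v)-b(v)\ge2\gamma\quad\text{and}\quad\psi(v)-b(v)\le\gamma/4.
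\]
A vertex $v\in U$ has at least $c(v)$ neighbors with core number at least $c(v)$, and at most $b(v)$ of its neighbors are later. It therefore has at least $2\gamma$ earlier neighbors $r$ with $c(r)\ge c(v)$. For each such $r$ we have $v\in A(r)$, so
\[
c(r)-b(r)\ge c(v)-B(v)\ge\gamma.
\]
On the other hand, every $v\in U$ has $a(v)\le\gamma/4$, so each front contains at most $\gamma/4$ vertices of $U$. Counting the pairs $(r,v)$ gives $2\gamma|U|\le h(\gamma)\gamma/4$. Thus
\[
h(2\gamma)\le h(\gamma)/8+|\{v:\psi(v)-b(v)>\gamma/4\}|.
\]
Put $P=\sum_{v}(c(v)-b(v))_{+}$. Integrating over $\gamma>0$ and using (\ref{eq:psi}) yields $P/2\le P/8+12Q$, so $P\le32Q$. Since $\sum_{v}c(v)$ is at least the number of edges, which equals $\sum_{v}o(v)$, we also have $\sum_{v}(b(v)-c(v))\le Q$. Hence $\sum_{v}|c(v)-b(v)|\le2P+Q$, and the first claim follows.

A vertex with an earlier neighbor lies in a front, so it has $a\ge1$ by (\ref{eq:certificate}) with $t=0$. There are at most $Q$ such vertices, and they cover all edges. A maximal matching therefore has at most $2Q$ endpoints. For any other vertex, $b(v)$ equals the degree, so a core number below the degree implies $e(v)\ge1$. This proves the second claim.
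\end{proof}

\subsection{Proof of Lemma \ref{lem:round}}\label{app:round}

Let $y$ be an optimal solution of (\ref{eq:lp}), and put $\mathrm{vol}(v)=\sum_{i}2^{i}y_{v,i}$. If $\LP=0$, all lengths vanish, the required property already holds, and we do nothing. Assume that $\LP>0$.

First, for each $v$, find the highest level $i>j$ with $\sum_{i'\ge i}y_{v,i'}\ge1/8$. If it exists and exceeds $\lambda(v)$, promote $v$ to it. This increases $W$ by at most $8\,\LP$. Afterwards, every vertex remaining in $V_{\ell}$ has $x_{\ell}(v)<1/8$.

Now process the lines from highest to lowest. At line $\ell$, write $x=x_{\ell}$. Let $p(v)=2^{i}$ for the least $i>j$ with $c(v)+2^{i}>\ell$. Promoting $v\in V_{\ell}$ to this level removes it from $V_{\ell}$ and costs at most $p(v)$. Moreover, $p(v)x(v)\le\mathrm{vol}(v)$.

Suppose that the current component $D$ of an unpromoted vertex $u\in Y_{\ell}$ reaches more than $2\mu$ targets. By (\ref{eq:lp}), one of them has $d_{\ell}(u,q)>1/2$. So $D$ contains a vertex $z$ such that every path from $u$ to $z$ in $D$ has length greater than $1/2$.

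For a center $w\in\{u,z\}$, let $\rho(v)$ be the least length of a path from $w$ to $v$ in $D$, counting both ends. Say that $v$ is \emph{touched} at radius $\theta$ if $\rho(v)-x(v)\le\theta$, and that it is \emph{on the boundary} if in addition $\rho(v)>\theta$. A vertex touched at radius $1/8$ has $\rho(v)<1/4$. The two centers therefore touch disjoint sets at that radius. Choose a center that touches at most $|D|/2$ vertices, and define
\[
F(\theta)=\frac{\LP}{N}+\sum_{v\in D}p(v)\cdot\bigl|[\rho(v)-x(v),\rho(v))\cap[0,\theta)\bigr|,
\]
where $|\cdot|$ denotes the length of an interval. The right derivative of $F$ is the sum of $p(v)$ over the boundary. Since $F(0)=\LP/N$ and $F(1/8)\le2\,\LP$, there is a radius $\theta\in[0,1/8)$ at which this derivative is at most $8\ln(2N)F(\theta)$. At that radius,
\[
\sum_{v\text{ on the boundary}}p(v)\le8\ln(2N)\sum_{v\text{ touched}}\Bigl(\mathrm{vol}(v)+\frac{\LP}{N}\Bigr),
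\]
where we used that the center is touched. Only $O(N)$ radii need to be tested to find one satisfying this inequality. Promote all boundary vertices out of $V_{\ell}$, and charge the cost to the touched vertices according to the inequality.

If a touched vertex is not on the boundary, then all its neighbors in $D$ are touched. Since $D$ is connected and is not entirely touched, the boundary is nonempty, so repeating this step terminates. It also follows that every touched vertex either leaves $V_{\ell}$ or ends in a component of size at most $|D|/2$.

Components only shrink when vertices are promoted or when we pass to a lower line. Each vertex is therefore charged at most $1+\log_{2}N$ times over all lines together, and the total cost is $O(\log^{2}N)\cdot\LP$. For the same reason, once the required property holds at a line, it continues to hold. \qed

\subsection{The Value of the Linear Program}\label{app:value}

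Fix a stage $j$, and let $g_{0},\lambda_{0},W_{0}$ describe the state at its start. Define the interval
\[
I(v)=\bigl[\min\{b(v),c(v)\},\ \max\{\psi(v),c(v)\}\bigr),
\]
whose length is at most $e(v)$. For an offset $\sigma$, let $n_{1}(v)$ be the number of lines in $I(v)$, and let $n_{0}(v)$ be the number of lines in $[c(v),g_{0}(v))$. Put
\[
\Phi(\sigma)=\sum_{v}e(v)+s\sum_{v}n_{1}(v)+\frac{s}{K}\sum_{v}n_{0}(v).
\]
Each integer is a line for exactly one offset. By (\ref{eq:invariant}) and Lemma \ref{lem:error}, the average of $\Phi$ over the offsets satisfies
\begin{equation}
\frac{1}{s}\sum_{\sigma}\Phi(\sigma)\le2\sum_{v}e(v)+\frac{2W_{0}}{K}=O(Q+W_{0}/K).\label{eq:average}
\end{equation}

\begin{lem}\label{lem:value}
In either call of \textsc{Separate} with offset $\sigma$, the program (\ref{eq:lp}) is feasible and $\LP=O(\Phi(\sigma)+W/K)$, where $W$ is the budget at the start of the call.
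\end{lem}

\begin{proof}
If $s\ge N$, then $\mu\ge N$ and $y=0$ is feasible. Assume that $s<N$. For each line $\ell$ with $Y_{\ell}\ne\emptyset$, we construct a set $Z_{\ell}\subseteq V_{\ell}$ to be removed.

\emph{Construction.} Call a vertex $v$ \emph{tall} if $\psi(v)>\ell$. Give each node $q$ of the elimination forest the mass
\[
K\cdot\mathbf{1}\{\ell\in I(q)\}+\mathbf{1}\{c(q)\le\ell<g(q)\ \text{or}\ q\in Y_{\ell}\}.
\]
Visit the forest with children before parents. The \emph{load} of a node is its own mass plus the loads of its unselected children. \emph{Select} a node $x$ if
\[
\ell-7s\le b(x)\le\ell\quad\text{and its load is at least }Ks.
\]
The mass of each node is counted in the load of at most one selected node. So the number of selected nodes is at most the total mass divided by $Ks$. Let $Z_{\ell}$ consist of the following vertices of $V_{\ell}$:
\begin{itemize}
\item[(i)] all tall vertices;
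\item[(ii)] all $u\in Y_{\ell}$ with $e(u)>s$;
\item[(iii)] all non-tall vertices of $\bar{A}(x)$, for every selected node $x$.
\end{itemize}
For a vertex $v$ belonging to some $Z_{\ell}$, take the highest such $\ell$, and set $y_{v,i}=1$ for the least $i>j$ with $c(v)+2^{i}>\ell$. All other variables are zero. Then $v$ has length one at every line where it belongs to $Z_{\ell}$. Its cost is
\begin{equation}
2^{i}\le2\max\{s,\ell-c(v)\}.\label{eq:price}
\end{equation}
Since $Y_{\ell}\ne\emptyset$, we have $\ell<N+2s<3N$, and hence $i\le J$.

\emph{Feasibility.} The constraint of a vertex $u\in Y_{\ell}\cap Z_{\ell}$ holds trivially. Let $u\in Y_{\ell}\setminus Z_{\ell}$, and let $D$ be its component in $\Gt[V_{\ell}\setminus Z_{\ell}]$. Only targets reached by $D$ contribute to the constraint of $u$, so it suffices to show that there are at most $\mu$ of them.

Let $R=R(D)$, with top $r$, as in (F2). For each $x\in R$, the set $\bar{A}(x)$ contains a vertex of $D$, and that vertex is not tall. It follows that $b(x)\le\ell$ and, by (iii), that $x$ is not selected. In particular, the load of $x\in R$ includes the masses of $x$ and of all its descendants in $R$.

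By (ii) we have $e(u)\le s$, and by (\ref{eq:invariant}) we have $c(u)>\ell-2s$. Thus
\[
b(u)\ge o(u)\ge c(u)-e(u)>\ell-3s.
\]
A non-tall vertex $q\in A(u)$ has $a(q)\le\ell-B(q)\le\ell-b(u)<3s$. By (\ref{eq:certificate}), there are at most $3s$ such vertices.

For a node $x$ on the forest path from $u$ to $r$, let $t(x)$ be the number of tall vertices of $A(u)$ on the path from $u$ to $x$. Each of them lies in $R$ and satisfies $b(q)\le\ell<\psi(q)$, so it has mass at least $K$. Hence the load of $x$ is at least $Kt(x)$. Moreover, (F1) gives
\begin{equation}
|A(x)\cap\Gamma(u)|\ge o(u)-3s-t(x)>\ell-6s-t(x).\label{eq:neighbors}
\end{equation}
If $t(x)=s$ at some node of the path, then $\ell-7s\le b(x)\le\ell$ and the load is at least $Ks$. That node would have been selected, a contradiction. The count $t$ starts at zero and increases by at most one per step, so $t(r)<s$.

Applying (\ref{eq:neighbors}) to $r$ now shows that $A(r)$ contains more than $\ell-7s$ neighbors of $u$. Since $b(r)\le\ell$, it contains fewer than $7s$ non-neighbors of $u$. It also shows that $\ell-7s\le b(r)\le\ell$. As $r$ is not selected, its load is below $Ks$, and so the total mass of $R$ is below $Ks$.

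By (F2), a target reached by $D$ lies in $R$, or is a non-neighbor of $u$ in $A(r)$. Every target $q\in R$ has mass at least one. This is clear if $q\in Y_{\ell}$. Otherwise $b(q)\le\ell<g(q)$, so either $\ell\in I(q)$ or $c(q)\le\ell<g(q)$. Thus $D$ reaches fewer than $Ks+7s=\mu$ targets.

\emph{Cost.} We apply (\ref{eq:price}) to the three types of vertices, using $\psi(v)-c(v)\le e(v)$.

In case (i), we have $c(v)\le\ell<\psi(v)$. So $n_{1}(v)\ge1$, and the cost is at most $2sn_{1}(v)+2e(v)$. In case (ii), the cost is $2s<2e(u)$. In case (iii), we have $B(v)\ge b(x)\ge\ell-7s$ and $B(v)+a(v)\le\ell$. This gives $\ell-c(v)\le e(v)+7s$, so the cost is at most $2e(v)+14s$. It also gives $a(v)\le7s$, so by (\ref{eq:certificate}) each selected node contributes at most $7s+1\le8s$ vertices.

Let $n_{2}(v)$ be the number of lines with $c(v)\le\ell<g(v)$ or $v\in Y_{\ell}$. The number of selected nodes over all lines is at most $\sum_{v}(Kn_{1}(v)+n_{2}(v))/(Ks)$. Each vertex is paid for once, so
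\[
\LP\le2\sum_{v}e(v)+114s\sum_{v}n_{1}(v)+\frac{112s}{K}\sum_{v}n_{2}(v).
\]
A vertex with $\lambda(v)<j$ has not changed during this stage, so $n_{2}(v)=n_{0}(v)$. For a vertex with $\lambda(v)\ge j$, the invariant (\ref{eq:invariant}) gives $n_{2}(v)\le3\cdot2^{\lambda(v)}/s$. Therefore $s\sum_{v}n_{2}(v)\le s\sum_{v}n_{0}(v)+3W$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:core}}\label{app:final}

We first bound the final budget. By Lemmas \ref{lem:round} and \ref{lem:value} and the choice of $K$, the two calls with offset $\sigma$ turn the budget $W_{0}$ into at most
\[
\bigl(1+O(1/\log N)\bigr)W_{0}+O(\log^{2}N)\,\Phi(\sigma).
\]
The algorithm keeps the best offset. By (\ref{eq:average}), the stage ends with a budget of at most
\[
\bigl(1+O(1/\log N)\bigr)W_{0}+O(Q\log^{2}N).
\]
There are $O(\log N)$ stages, and the initial budget is $O(Q)$ by Lemma \ref{lem:error}. The final budget is therefore
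\begin{equation}
W=O(Q\log^{3}N).\label{eq:budget}
\end{equation}

From now on, $g$ and $\lambda$ denote the final heights and levels, and $D(u)$ and $A(u)$ refer to the ordering computed in step \ref{step:last}. By (\ref{eq:fill}), we must count the pairs $(u,z)$ with $z\in A(u)\setminus\Gamma(u)$.

Suppose that $\lambda(u)=-1$. Then $c(u)$ equals the degree of $u$, so every neighbor $q$ has $c(q)\ge c(u)$. Also, $u$ is not an endpoint of the maximal matching, so every neighbor is. Thus $g(q)>c(q)\ge g(u)$ for all neighbors $q$. It follows that $D(u)=\{u\}$, and $u$ contributes no pair.

Suppose that $\lambda(u)=j\ge0$, and let $\ell=g(u)$. Then $\ell$ is a line of stage $j$, and $u$ belonged to $Y_{\ell}$ and was not promoted in either call of that stage. For $i=1,2$, let $V_{\ell}^{(i)}$ be the set $V_{\ell}$ after the $i$-th call, and let $D^{(i)}$ be the component of $u$ in $\Gt[V_{\ell}^{(i)}]$. Heights never decrease, so
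\[
D(u)\subseteq D^{(2)}\subseteq D^{(1)}.
\]
Let $z\in A(u)\setminus\Gamma(u)$. There are two cases.

\emph{Case 1: $z\notin V_{\ell}^{(1)}$.} Then $z$ was a target of $u$ in the second call, and $D^{(2)}$ reaches it. By Lemma \ref{lem:round}, there are at most $2\mu=2(K+7)2^{j}$ such vertices $z$. Summing over $u$, this case contributes $O(KW)$ pairs.

\emph{Case 2: $z\in V_{\ell}^{(1)}$.} Then $z\in D^{(1)}$ and $c(z)\le\ell$. As $z$ comes after $u$, we have $\ell\le g(z)$. We also have $\lambda(z)\ge j$. Indeed, a vertex whose final level is below $j$ does not change in stage $j$ or later, so if it lay in $V_{\ell}^{(1)}$, it would be sorted before $u$.

Fix $z$ and $j\le\lambda(z)$. By (\ref{eq:invariant}), the interval $[c(z),g(z)]$ contains at most $3\cdot2^{\lambda(z)-j}$ lines of stage $j$. For each such line, all vertices $u$ that pair with $z$ in this case lie in the component of $z$ in $\Gt[V_{\ell}^{(1)}]$. In the first call, they were all targets of any one of them, and this component reaches them. By Lemma \ref{lem:round}, there are at most $2(K+7)2^{j}$ of them. So $z$ occurs in $O(K2^{\lambda(z)})$ pairs for each $j$. Summing over $z$ and $j$, this case contributes $O(KJW)$ pairs.

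By (\ref{eq:budget}), the total fill is $O(KJW)=O(Q\log^{7}N)$. \qed

\subsection{Proof of Corollary \ref{cor:subdivide}}

Let $G'$ be obtained from $G$ by subdividing each edge of a set $E_{0}$ once. Attaching the subdivision vertices to an optimal triangulation of $G$ gives a chordal supergraph of $G'$. Hence
\[
\phi(G')\le\phi(G)+|E_{0}|.
\]
Conversely, take a triangulation of $G'$ and contract each subdivision vertex into one of its two neighbors in $G'$. Contraction preserves chordality, and the edges of $G'$ become edges of $G$ or disappear. The result is a triangulation of $G$ with no more added edges than before.

For (a), let $E_{0}$ consist of the edges of a maximal family of edge-disjoint triangles. Then $|E_{0}|\le3\nu(G)$, and $G'$ is triangle-free with at most $N^{2}$ vertices. Apply Theorem \ref{thm:main} to $G'$ and contract.

For (b), take $E_{0}=E$, so that $G'$ is bipartite. A ratio $\kappa$ for $G'$ gives a triangulation of $G$ with at most $|E|+\kappa(\phi(G)+|E|)\le(\kappa+1)(|E|+\phi(G))$ edges. \qed

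\end{document}
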